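\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\SetAlCapSkip{1em}

\title{Nearby and Not Overcrowded: Load Balance in Fair Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A placement of $k$ facilities among $n$ people is $\alpha$-fair if everyone has a facility within $\alpha$ times the radius of her $n/k$-person neighborhood. Jung, Kannan, and Lutz introduced this notion partly to keep facilities from being overcrowded, and their experiments suggest that it does. We ask whether fairness and load balance can be guaranteed together when everyone goes to her nearest facility.

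For every $\alpha>1$, fairness alone gives no nontrivial bound on the load. Nevertheless, in a metric space with kissing number $\kappa$, some 2-fair placement has all loads at most $6\kappa\lceil n/k\rceil$. This uses no additional facilities, and in every Euclidean dimension it is within an absolute constant of the best guarantee possible even without fairness. In any fixed Euclidean dimension, we also obtain $(2+\epsilon)$-fair placements in which every facility serves at least $n/k$ and at most $O(n/k)$ people.
\end{abstract}

\section{Introduction}

A county can decide where its clinics and libraries go, but it usually cannot decide who uses which one. People go to the closest. A placement can therefore fail its residents in two ways: The closest facility may be too far away, or it may also be the closest facility for too many other people.

Jung, Kannan, and Lutz~\cite{JKL} proposed one definition to address both failures. Given a population $P$ of size $n$ and a budget of $k$ centers, the \emph{neighborhood radius} $NR(i)$ of an individual $i$ is the radius of the smallest ball around $i$ that holds $n/k$ individuals. A set $S$ of centers is \emph{$\alpha$-fair} if $d(i,S)\leq\alpha\cdot NR(i)$ for every $i$. They showed that $\alpha=2$ is always attainable and cannot be improved in general. Load balance is the first motivation they give for the definition, and on address data from two counties their algorithm spreads the load more evenly than standard clustering algorithms. Later work has combined fairness with objectives such as $k$-medians and $k$-means~\cite{MV,CN,VY}, but we know of no theorem connecting it to nearest-center load. We study the following problem.

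\begin{description}
\item[Balanced Fair $k$-Center:] Choose at most $k$ of the $n$ given points so that the solution is $\alpha$-fair and each center is the nearest one for roughly $n/k$ individuals.
\end{description}

The two requirements compete for the same budget. Fairness can use up all $k$ centers, so we cannot just combine a fair solution with a balanced one. Local repairs also interfere with each other: A center added to relieve an overloaded neighbor may become overloaded itself, or may leave another center with almost no one to serve.

Balance without fairness has been studied in computational geometry. Har-Peled, Kumar, Mount, and Raichel~\cite{HKMR} showed that $O(k\log k)$ of the points suffice to bring the maximum load down to $n/k$ in any fixed dimension, and that $O(k)$ suffice in the plane. De Carufel et al.~\cite{DC} obtained an $O(k\log k)$ bound for moving points. For graphs of maximum degree $\Delta$, Honiden, Houle, and Sommer~\cite{HHS} achieve load $\Delta n/k$ with $O(k\log n)$ centers. These results bound the load only from above.

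Writing $q=\lceil n/k\rceil$, we prove the following.
\begin{itemize}
\item In a metric space with kissing number $\kappa$, every instance has a 2-fair solution with maximum load at most $6\kappa q$ (Theorem~\ref{thm:main}). With a larger absolute constant, one can be found in deterministic polynomial time (Proposition~\ref{prop:poly}). In particular, the logarithm in the bound of~\cite{HKMR} is unnecessary in every dimension. The same method removes the logarithm for graphs (Corollary~\ref{cor:graphs}).
\item In $\mathbb{R}^m$, for $0<\epsilon\leq1$, every instance has a $(2+\epsilon)$-fair solution in which \emph{every} load lies between $q$ and $6(195/\epsilon)^m q$ (Theorem~\ref{thm:twosided}). We know of no earlier two-sided guarantee of this kind, with or without fairness.
\item In $\mathbb{R}^m$, whose kissing number is $\tau_m$, a load of $\tau_m q/12$ can be unavoidable (Proposition~\ref{prop:lower}, which refines a bound of Conroy et al.~\cite{Conroy}). So the optimal worst-case load is $\Theta(\tau_m)\cdot n/k$ whether or not 2-fairness is required.
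\item If centers may be placed anywhere in $\mathbb{R}^m$ with $m\geq2$, then for every $\alpha>2$ there is an $\alpha$-fair solution with all loads between $q$ and $2q-1$, and $2q-1$ is optimal (Theorem~\ref{thm:steiner}).
\end{itemize}

\section{Defining Load Balance}

Let $P$ be a set of $n$ points in a metric space $(X,d)$. We require the points to be distinct, since no placement can separate people who share a location. When $k=n$, the solution $S=P$ is 1-fair with all loads equal to 1, so we assume $1\leq k<n$. Then $q=\lceil n/k\rceil\geq2$, and
\[NR(i)=\min\{r:|B_r(i)\cap P|\geq q\}\]
is positive, where $B_r(i)$ is the closed ball. Note that at most $q-1$ individuals are at distance less than $NR(i)$ from $i$. Except in Section~\ref{ssec:steiner}, a \emph{solution} is a nonempty set $S\subseteq P$ with $|S|\leq k$.

The \emph{cell} of a center $s\in S$ is
\[V_S(s)=\{i\in P:d(i,s)=d(i,S)\}\,,\]
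and an individual is \emph{exclusive} to $s$ if she lies in no other cell. We say that $s$ has \emph{load at most} $b$ if $|V_S(s)|\leq b$, and \emph{load at least} $a$ if at least $a$ individuals are exclusive to $s$. Thus our bounds hold however ties are broken.

Some assumption on the metric is needed, and bounded doubling dimension is not enough.

\begin{example}[A weighted star]
Let $P=\{1,\ldots,n\}$ with $d(i,j)=2^i+2^j$ for $i\neq j$. These distances are within a factor of 3 of the distances $|2^i-2^j|$ on the line. Yet in any solution, everyone who is not a center goes to the center with the smallest index, whose load is therefore at least $n-k+1$. A similar example appears in~\cite{HKMR}.
\end{example}

The parameter we use is the \emph{kissing number} $\kappa$ of $(X,d)$. This is the supremum of $|A|$ over all $c\in X$ and finite $A\subseteq X\setminus\{c\}$ such that
\[d(y,z)\geq\max\{d(y,c),d(z,c)\}\quad\text{for all distinct }y,z\in A\,.\]
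In $\mathbb{R}^m$ this condition forces the angles at $c$ to be at least $60^\circ$, and for points equidistant from $c$ the converse holds. So $\kappa$ is the usual kissing number $\tau_m$, which satisfies $\tau_1=2$, $\tau_2=6$, $\tau_3=12$, and $\tau_m=2^{\Theta(m)}$~\cite{CS}. The next lemma is a metric form of the cone argument that Stone~\cite{Stone} used for nearest-neighbor rules.

\begin{lemma}\label{lem:color}
Let $c\in X$ and let $A\subseteq X\setminus\{c\}$ be finite. For $y,z\in A$, write $z\to y$ if $d(z,y)<d(z,c)$; in particular, $z\to z$. Let $D$ be a positive integer. If all out-degrees are at most $D$, or all in-degrees are at most $D$, then $|A|\leq\kappa D$.
\end{lemma}
\begin{proof}
Sort $A$ by nondecreasing distance from $c$. Join two distinct points $y,z$ by an edge when $d(y,z)<\max\{d(y,c),d(z,c)\}$. If $z$ is the later endpoint of an edge, then $z\to y$. So either every point has at most $D-1$ earlier neighbors, or every point has at most $D-1$ later neighbors. In both cases the graph can be colored greedily with $D$ colors, and each color class has at most $\kappa$ points.
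\end{proof}

This confirms the intuition of~\cite{JKL} in the ideal case $\alpha=1$.

\begin{proposition}\label{prop:onefair}
In a 1-fair solution, every load is at most $\kappa(q-1)+1$.
\end{proposition}
\begin{proof}
For $c\in S$, apply Lemma~\ref{lem:color} to $A=V_S(c)\setminus\{c\}$. If $z\to y$, then $d(z,y)<d(z,c)\leq NR(z)$, so all out-degrees are at most $q-1$.
\end{proof}

However, 1-fair solutions need not exist, even in the plane~\cite{JKL}. For larger $\alpha$, the natural tool is the greedy algorithm $\textsc{AlphaFairKCenter}(\alpha,P,k)$ of~\cite{JKL}, a relative of the density net construction of Chan, Dinitz, and Gupta~\cite{CDG}. While individuals remain, it opens a center at a remaining individual $s$ with smallest neighborhood radius and discards every $i$ with $d(i,s)\leq\alpha\cdot NR(i)$. Neither fairness nor this algorithm controls the load once $\alpha$ exceeds 1.

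\begin{example}[The real line]\label{ex:line}
Given $\alpha>1$, choose $\lambda\geq2$ with $\lambda/(\lambda-1)\leq\alpha$, and let $P=\{\lambda,\lambda^2,\ldots,\lambda^n\}$. For $j\geq2$ we have $NR(\lambda^j)\geq\lambda^j-\lambda^{j-1}\geq\lambda^j/\alpha$. So the solution consisting of $\lambda$ and the $k-1$ largest points is $\alpha$-fair, although its center $\lambda$ has load $n-k+1$.

On this instance, the neighborhood of each of the first $q$ points consists of exactly those $q$ points and has radius less than $\lambda^q$. All other neighborhood radii are at least $\lambda^q$. Hence \textsc{AlphaFairKCenter} opens one of the first $q$ points, discards everyone, and returns a single center with load $n$.
\end{example}

\section{Theoretical Results}

Our algorithms start with the greedy solution and then spend the centers that it leaves unused. They rely on the following standard separation property; compare the critical balls of~\cite{MV}.

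\begin{lemma}\label{lem:greedy}
For $\alpha\geq2$, the set $F=\textsc{AlphaFairKCenter}(\alpha,P,k)$ is $\alpha$-fair, and all distinct $s,s'\in F$ satisfy
\[d(s,s')>\alpha\cdot\max\{NR(s),NR(s')\}\,.\]
In particular, each ball $B_{NR(s)}(s)$ contains only points whose unique nearest center in $F$ is $s$, and $|F|\leq k$.
\end{lemma}
\begin{proof}
Fairness follows from the discarding rule. If $s$ is opened before $s'$, then $NR(s)\leq NR(s')$, and $d(s,s')>\alpha\cdot NR(s')$ because $s'$ was not discarded. The claim about the balls follows from the triangle inequality. They are therefore disjoint, and each holds at least $n/k$ individuals.
\end{proof}

\subsection{A 2-Fair Algorithm with Bounded Load}

Each greedy center accounts for $q$ individuals in its own neighborhood. The individuals not accounted for number at most $n/k$ per unused center, and we let them elect those centers.

The election uses the existence of approximately stable committees, discovered by Jiang, Munagala, and Wang~\cite{JMW}. In its current form, the result says that if $N$ voters have strict rankings of a finite set of candidates, then for every $\ell\geq1$ there is a committee of at most $\ell$ candidates such that no candidate is ranked above the whole committee by $5N/\ell$ or more voters. The constant, which is about $4.91$, comes from the method of Song, Nguyen, and Lin~\cite{SNL}; see~\cite[Section~3]{CRW}. (Using the earlier constant $9.8217$ of~\cite[Theorem~2]{CLRVW} instead would change the 6 in Theorem~\ref{thm:main} to 11.) Ranking candidates by distance, with ties broken arbitrarily, gives the form we need.

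\begin{lemma}[\cite{JMW,SNL,CRW}]\label{lem:committee}
For every nonempty $U\subseteq P$ and every integer $\ell\geq1$, there is a set $T\subseteq P$ with $|T|\leq\ell$ such that
\[\big|\{z\in U:d(z,y)<d(z,T)\}\big|<5|U|/\ell\quad\text{for all }y\in P\,.\]
\end{lemma}

\begin{algorithm2e}[h]
\SetAlgoLined
$F=\textsc{AlphaFairKCenter}(2,P,k)$\\
for each $s\in F$, choose $R(s)\subseteq B_{NR(s)}(s)\cap P$ with $|R(s)|=q$\\
$U=P\setminus\bigcup_{s\in F}R(s)$\\
\lIf{$U=\emptyset$}{\Return $F$}
$T=$ the set given by Lemma~\ref{lem:committee} for $U$ and $\ell=k-|F|$\\
\Return $F\cup T$
\caption{$\textsc{BalancedFairKCenter}(P,k)$}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
In a metric space with kissing number $\kappa$, \textsc{BalancedFairKCenter} returns a $2$-fair solution $S$ in which every load is at most $6\kappa q$. The same load bound holds after any further centers are added to $S$.
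\end{theorem}
\begin{proof}
The sets $R(s)$ are disjoint, so $|U|=n-|F|q\leq\ell n/k$. In particular, $\ell\geq1$ when $U\neq\emptyset$. The output has at most $k$ centers, and it is 2-fair because it contains $F$.

Fix any point $c\in X$, and let
\[W=\{z\in P:d(z,c)\leq d(z,S)\}\,.\]
In every set of centers that contains $S\cup\{c\}$, the cell of $c$ is a subset of $W$. So it suffices to show that $|W|\leq6\kappa q$.

Call $s\in F$ \emph{touched} if there is some $z\in R(s)\cap W$. In that case,
\begin{equation}\label{eq:touched}
d(s,c)\leq d(s,z)+d(z,c)\leq2d(s,z)\leq2NR(s)\,.
\end{equation}
By Lemma~\ref{lem:greedy}, any two touched centers $s,s'$ satisfy $d(s,s')>\max\{d(s,c),d(s',c)\}$, which also shows that neither of them is $c$. Since $\kappa\geq1$, at most $\kappa$ centers are touched. Hence $|W\setminus U|\leq\kappa q$, and we are done if $U=\emptyset$.

Otherwise, apply Lemma~\ref{lem:color} to $A=(W\cap U)\setminus\{c\}$. If $z\to y$, then
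\[d(z,y)<d(z,c)\leq d(z,S)\leq d(z,T)\,.\]
By Lemma~\ref{lem:committee}, every in-degree is less than $5|U|/\ell\leq5q$. Therefore
\[|W|\leq\kappa q+\kappa(5q-1)+1\leq6\kappa q\,.\qedhere\]
\end{proof}

The last statement of the theorem lets us pad the solution to exactly $k$ centers. It also means that the guarantee survives any facilities built later, wherever they are placed.

A road network can have a large kissing number even when its degrees are small. In that setting the degree can replace $\kappa$, at some cost in fairness.

\begin{corollary}\label{cor:graphs}
Let $P$ be the vertex set of a connected graph with positive edge lengths and maximum degree $\Delta$, under the shortest-path metric. Then there is a $4$-fair solution in which every load is at most $(5\Delta+1)q$.
\end{corollary}
\begin{proof}
Run the same algorithm with 4 in place of 2. By~\eqref{eq:touched} and Lemma~\ref{lem:greedy}, at most one center is touched. Each $z\in(W\cap U)\setminus\{c\}$ is strictly closer to some neighbor of $c$ than to $c$, and hence than to $T$. By Lemma~\ref{lem:committee}, each neighbor accounts for at most $5q-1$ such individuals. So $|W|\leq q+\Delta(5q-1)+1$.
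\end{proof}

Only the election in our algorithm is nonconstructive. For completeness, we implement it using a linear program and the iterated rounding scheme of~\cite{JMW}.

\begin{proposition}\label{prop:poly}
With $253$ in place of $6$, a solution as in Theorem~\ref{thm:main} can be found in deterministic polynomial time.
\end{proposition}
\begin{proof}
It suffices to find a set as in Lemma~\ref{lem:committee} with 252 in place of 5. If $\ell<6$, any single point will do. Otherwise, let $h=2^J$ be the largest power of two that is at most $\ell/6$, and let $U_0=U$. In round $j=0,\ldots,J$, put $h_j=h/2^j$ and find weights $x\in[0,1]^P$ with total $h_j$ such that
\[\sum_{z\in U_j}\max\big\{0,\,1-x\big(B_{d(z,y)}(z)\big)\big\}\leq5|U_j|/h_j\quad\text{for all }y\in P\,.\]
Here $x(B)$ denotes the total weight in $B$. These constraints can be written as a linear program. It is feasible because they are satisfied by the indicator of a set from Lemma~\ref{lem:committee}, padded to size $h_j$.

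For $z\in U_j$, let $D_z$ be the smallest closed ball around $z$ with weight at least $1/2$. By averaging, for any subcollection of these balls, some point of $P$ lies in at least a $1/(2h_j)$ fraction of them. Greedily add up to $3h_j$ points to $T$, each hitting as many of the remaining balls as possible. Let $U_{j+1}$ consist of the individuals whose balls are not hit, so that $|U_{j+1}|\leq e^{-3/2}|U_j|\leq|U_j|/4$. At the end, $|T|<6h\leq\ell$.

Fix $y\in P$. If $z\in U_j\setminus U_{j+1}$ and $d(z,y)<d(z,T)$, then $B_{d(z,y)}(z)$ has smaller radius than $D_z$, so $z$ contributes more than $1/2$ to the constraint for $y$ in round $j$. There are at most $10|U_j|/h_j\leq10\cdot2^{-j}|U|/h$ such individuals. Summing over $j$ and adding $|U_{J+1}|\leq|U|/h$ gives at most $21|U|/h<252|U|/\ell$ in total.
\end{proof}

\subsection{Bounding the Load from Both Sides}

Theorem~\ref{thm:main} prevents overcrowding, but some of its centers may serve almost no one. In Euclidean space we can rule this out as well, by choosing the extra centers differently.

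Fix $0<\epsilon\leq1$, let $F=\textsc{AlphaFairKCenter}(2+\epsilon,P,k)$, and write $\rho(y)=d(y,F)$. Call $y\in P$ \emph{safe} if $d(y,s)>2NR(s)$ for all $s\in F$. Opening a center at a safe point draws no one away from the neighborhood of a greedy center. For a set $T$ of safe points, define
\[\Phi(T)=\sum_{z\in P}d(z,F\cup T)+q\sum_{t\in T}\rho(t)\,.\]
This is a facility location objective in which opening $t$ costs $q\rho(t)$. The idea of using opening costs to force large loads goes back to Karger and Minkoff~\cite{KM} and Guha, Meyerson, and Munagala~\cite{GMM}. These particular costs bound the load in both directions. A center $t$ saves each individual at most $\rho(t)$, so it needs $q$ individuals to pay for itself. Conversely, we will see that any overloaded cell contains a safe point that would pay for itself.

\begin{algorithm2e}[h]
\SetAlgoLined
$F=\textsc{AlphaFairKCenter}(2+\epsilon,P,k)$\\
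$T=\emptyset$\\
\While{some safe $y$ has $\Phi(T\mathbin{\triangle}\{y\})\leq\Phi(T)-\rho(y)$}{
	$T=T\mathbin{\triangle}\{y\}$
}
\Return $F\cup T$
\caption{$\textsc{TwoSidedFairKCenter}(\epsilon,P,k)$, where $\triangle$ is symmetric difference}
\end{algorithm2e}

The algorithm stops within $n\Lambda$ iterations, where $\Lambda$ is the ratio of the largest to the smallest distance in $P$. Indeed, $\Phi$ is nonnegative, starts at no more than $n$ times the largest distance, and falls by at least the smallest distance in each iteration.

\begin{theorem}\label{thm:twosided}
In $\mathbb{R}^m$, \textsc{TwoSidedFairKCenter} returns a $(2+\epsilon)$-fair solution in which every load is at least $q$ and at most $6(195/\epsilon)^m q$.
\end{theorem}

The proof uses two standard volume estimates.

\begin{lemma}\label{lem:volume}
\textup{(a)} The unit sphere in $\mathbb{R}^m$ can be partitioned into at most $(1+4/\delta)^m$ sets of diameter at most $\delta$.
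\textup{(b)} A ball of radius $R$ in $\mathbb{R}^m$ contains at most $13^m q$ individuals $z$ with $NR(z)\geq R/6$.
\end{lemma}
\begin{proof}
By comparing volumes, a subset of a ball of radius $R$ with pairwise distances at least $r$ has at most $(1+2R/r)^m$ points. For (a), take a maximal such subset of the sphere with $r=\delta/2$, and assign each unit vector to a nearest member. For (b), take a maximal such subset of the individuals in question with $r=R/6$. Each of those individuals is at distance less than $R/6\leq NR(y)$ from some member $y$, and each $y$ accounts for fewer than $q$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
Let $S=F\cup T$ be the output. It is $(2+\epsilon)$-fair because it contains $F$.

We begin with the lower bound. If $s\in F$, then every other center is farther than $2NR(s)$ from $s$, so everyone in $B_{NR(s)}(s)$ is exclusive to $s$. If $t\in T$, then removing $t$ increases the travel distance only of the individuals exclusive to $t$, and by at most $\rho(t)$ each. If there were at most $q-1$ of them, removing $t$ would reduce $\Phi$ by at least $\rho(t)$, and the algorithm would not have stopped. So every load is at least $q$. It follows that $|S|\leq n/q\leq k$.

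For the upper bound, fix $c\in S$, take $c$ as the origin, and let $V=V_S(c)$. Write $|z|$ for the Euclidean norm, $\hat z=z/|z|$, and $L=\log_2(1/\epsilon)$. Every $z\in V$ satisfies
\begin{equation}\label{eq:nr}
3NR(z)\geq\rho(z)\geq d(z,S)=|z|\,.
\end{equation}
By Lemma~\ref{lem:volume}(b), each shell $R/2\leq|z|\leq R$ contains at most $13^m q$ members of $V$. Consequently, for $0<R_1\leq R_2$,
\begin{equation}\label{eq:shell}
\big|\{z\in V:R_1\leq|z|\leq R_2\}\big|\leq\big(1+\log_2(R_2/R_1)\big)\,13^m q\,.
\end{equation}
The task is to keep these contributions from accumulating over many scales. Let $a=2NR(c)$ if $c\in F$, and let $a=4\rho(c)/\epsilon$ if $c\in T$. In both cases, $\rho(c)\leq\epsilon a/4$. Call $z\in V$ \emph{near} if $|z|\leq a$ and \emph{far} otherwise. We count three kinds of individuals.

\medskip\noindent\emph{Near individuals.}
If $c\in F$, then fewer than $q$ individuals have $|z|<NR(c)$, and the other near individuals lie in a single shell. If $c\in T$, then every $z\in V$ has
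\[\rho(z)\geq\max\{|z|,\rho(c)-|z|\}\geq\rho(c)/2\,,\]
so $NR(z)\geq\rho(c)/6$ by~\eqref{eq:nr}. By Lemma~\ref{lem:volume}(b), at most $13^m q$ of them have $|z|\leq\rho(c)$. By~\eqref{eq:shell}, at most $(3+L)13^m q$ have $\rho(c)\leq|z|\leq a$. In either case, there are at most $(4+L)13^m q$ near individuals.

\medskip\noindent\emph{Far individuals who are safe.}
Group these by their directions $\hat z$ into at most $9^m$ classes, using Lemma~\ref{lem:volume}(a) with $\delta=1/2$. Consider a class with $M\geq1$ members, and let $y$ be a member of smallest norm. Then $y\notin S$, since $d(y,S)=|y|>0$. For each $z$ in the class,
\[|z-y|\leq\big|z-|y|\hat z\big|+|y|\,|\hat z-\hat y|\leq|z|-|y|/2\,.\]
Also $\rho(y)\leq|y|+\rho(c)\leq2|y|$. So adding $y$ to $T$ would reduce $\Phi$ by at least $(M/4-q)\rho(y)$. Since the algorithm stopped, $M<4q+4\leq6q$. Thus there are at most $6\cdot9^m q$ individuals of this kind.

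\medskip\noindent\emph{Far individuals who are not safe.}
For each such $z$, choose a \emph{witness} $s\in F$ with $|z-s|\leq2r$, where $r=NR(s)$. We will show that $z$ lies at the same scale as its witness and at an acute angle to it, so that the witness itself attracts much more distant individuals of this kind.

Since $z\in V$, we have $|z|\leq|z-s|\leq2r$, and hence $|s|\leq4r$. Let $s_0$ be a point of $F$ nearest to $c$. We claim that $s\neq s_0$. If $c\in F$, this holds because $s_0=c$ and $|z|>2NR(c)$. If $c\in T$, then $c$ is safe, so $|s|>2r\geq|z|>\rho(c)=|s_0|$.

Now $\rho(c)\leq\epsilon|z|/4\leq\epsilon r/2$, so Lemma~\ref{lem:greedy} gives
\begin{equation}\label{eq:witness}
|s|\geq|s-s_0|-\rho(c)>(2+\epsilon/2)r\qquad\text{and}\qquad|z|\geq|s|-2r>\epsilon r/2\,.
\end{equation}
Let $\gamma=\sqrt{\epsilon/3}$. The first inequality implies that $1-4r^2/|s|^2\geq1-1/(1+\epsilon/2)\geq\gamma^2$. Therefore
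\[2\langle z,s\rangle=|z|^2+|s|^2-|z-s|^2\geq|z|^2+\gamma^2|s|^2\geq2\gamma|z||s|\,,\]
that is, $\langle\hat z,\hat s\rangle\geq\gamma$.

Group these individuals by the directions $\hat s$ of their witnesses, using Lemma~\ref{lem:volume}(a) with $\delta=\gamma/2$. There are at most $(1+8/\gamma)^m\leq(15/\sqrt\epsilon)^m$ classes. Let $z$ and $z'$ be in the same class, let $s'$ be the witness of $z'$, and let $r'=NR(s')$. Then $\langle\hat z,\hat s'\rangle\geq\gamma/2$. Since $z\in V$, we have $|z-s'|\geq|z|$, and so
\[|s'|^2\geq2\langle z,s'\rangle\geq\gamma|z||s'|\,.\]
Combining this with~\eqref{eq:witness} for $z'$, we get
\[|z|\leq\frac{|s'|}{\gamma}\leq\frac{4r'}{\gamma}\leq\frac{8|z'|}{\epsilon\gamma}\leq16\epsilon^{-3/2}|z'|\,.\]
So the norms in a class are within a factor of $16\epsilon^{-3/2}$ of each other. By~\eqref{eq:shell}, each class has at most $(5+3L/2)13^m q$ members.

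\medskip
Adding the three counts and using $L\leq3(\epsilon^{-1/2}-1)$, we conclude that
\begin{align*}
|V|/q&\leq(4+L)13^m+6\cdot9^m+(5+3L/2)(195/\sqrt\epsilon)^m\\
&\leq(6+2L)(195/\sqrt\epsilon)^m\leq6\cdot195^m\epsilon^{-(m+1)/2}\leq6(195/\epsilon)^m\,.\qedhere
\end{align*}
\end{proof}

\subsection{Lower Bounds}

Conroy et al.~\cite[Theorem~11]{Conroy} showed that the number of centers needed to bring the maximum load down to $n/4$ can be exponential in the dimension. The argument below has the same two-case form. We give it in full because matching Theorem~\ref{thm:main} requires the kissing number itself, and because we want the bound for arbitrarily large $k$.

\begin{proposition}\label{prop:lower}
For every $m$, there are instances in $\mathbb{R}^m$, with $k$ and $q$ arbitrarily large, on which every solution has a center with load at least $\tau_m q/12$.
\end{proposition}
\begin{proof}
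Take $\tau_m$ unit vectors with pairwise distances at least 1, and let $h=\lceil\tau_m/2\rceil$. Choose a unit vector $e$ whose inner products with them are distinct and nonzero. After possibly negating $e$, we have $h$ of these vectors, $u_1,\ldots,u_h$, with $a_i=\langle u_i,e\rangle>0$. Fix $0<t<\min_i a_i$. The numbers $|u_i-te|^2=1-2ta_i+t^2$ are distinct and less than 1.

Let $w$ and $g$ be positive integers. A \emph{block} consists of a \emph{hub} $\{(t+j\eta)e:1\leq j\leq hw\}$ and $h$ \emph{villages} $\{u_i+j\eta e:1\leq j\leq3w\}$. For small enough $\eta>0$, all points of a block have distinct $e$-coordinates, and the following hold.
\begin{itemize}
\item Every villager is closer to each hub point than to any point of another village. Among hub points, she strictly prefers those with larger $j$.
\item All hub points rank the villagers in the same strict order: by decreasing $a_i$, and then by increasing $j$.
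\end{itemize}
Let $P$ consist of $3g$ blocks, translated by $2^bMe$ for $b=1,\ldots,3g$. For large enough $M$, everyone is closer to all of her own block than to any other block. Moreover, all members of a block rank the outside points in the same strict order. This is because the offsets to the other blocks have distinct lengths, and the order within a distant block is determined by the $e$-coordinate.

Let $k=2hg$. Since $n=12hgw$, we have $q=6w$. In any solution, some block has at most $2h/3$ centers, so at least $h/3$ of its villages have none. If its hub contains a center, then the residents of those villages, who number at least $hw$, are exclusive to the hub center with largest $j$. If its hub contains no center, then all $hw$ hub points are exclusive to a single center. Either way, some load is at least $hw\geq\tau_m q/12$.
\end{proof}

Thus Theorem~\ref{thm:main} is tight to within a factor of 72 in every Euclidean dimension, and the exponential dependence on $m$ in Theorem~\ref{thm:twosided} is necessary. We can also determine the worst case of the statistic measured in the experiments of~\cite{JKL}: the standard deviation of the cluster sizes when each individual is assigned to a nearest center.

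\begin{corollary}
Every instance in $\mathbb{R}^m$ has a $2$-fair solution with exactly $k$ centers whose cluster sizes have standard deviation at most $\sqrt{6\tau_m}\,q$. For $m\geq4$, there are instances on which every solution with exactly $k$ centers has standard deviation at least $\sqrt{\tau_m}\,q/24$.
\end{corollary}
\begin{proof}
Pad the solution of Theorem~\ref{thm:main} to $k$ centers. The cluster sizes have mean $n/k\leq q$ and maximum at most $6\tau_m q$, so their mean square is at most $6\tau_m q^2$. For the lower bound, take $g=1$ above. Since $m\geq4$, we have $\tau_m\geq24$ and $h\geq12$. One of the $2h$ cluster sizes exceeds the mean $q$ by at least $hq/6-q\geq hq/12$. So the standard deviation is at least $hq/(12\sqrt{2h})\geq\sqrt{\tau_m}\,q/24$.
\end{proof}

\subsection{Steiner Points}\label{ssec:steiner}

The dependence on dimension comes entirely from the requirement that $S\subseteq P$. Without it, an overloaded center can be split into two adjacent ones, and the optimal load can be determined exactly.

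\begin{theorem}\label{thm:steiner}
Let $m\geq2$ and $\alpha>2$. Every instance in $\mathbb{R}^m$ has an $\alpha$-fair set of at most $k$ centers in $\mathbb{R}^m$ in which every load is at least $q$ and at most $2q-1$. For every $q\geq2$, the upper bound is the best possible.
\end{theorem}
\begin{proof}
Let $\pi$ be an orthogonal projection onto a two-dimensional subspace that is injective on $P$. Call a set $S$ of centers \emph{generic} if no individual is equidistant from two centers and no point of $\pi(S)$ lies on a line through two points of $\pi(P)$. Call $S$ \emph{good} if it is generic, every load is at least $q$, and $d(i,S)<\alpha\cdot NR(i)$ for all $i\in P$. A good set has at most $k$ centers. By Lemma~\ref{lem:greedy}, a small generic perturbation of $\textsc{AlphaFairKCenter}(2,P,k)$ is good.

Let $S$ be a good set of largest size, and suppose that some cell $V=V_S(s)$ has at least $2q$ members. Rotate a directed line about $\pi(s)$ through a half-turn. The number of points of $\pi(V)$ on its left changes by one at a time, from some value $j$ to $|V|-j$, so it takes the value $\lfloor|V|/2\rfloor$. This gives a vector $v$ such that $\langle z-s,v\rangle$ is nonzero on $V$ and has each sign at least $q$ times. Replace $s$ by $s+\delta v$ and $s-\delta v$. For small $\delta>0$, the other cells are unchanged, $V$ is split according to sign, and the strict fairness inequalities still hold. A further small perturbation yields a larger good set, a contradiction.

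For optimality, take $q$ villages of $2q-1$ individuals each, with diameters at most 1 and at distance more than $2\alpha$ from each other. Let $k=2q-1$, so that $n/k=q$ and all neighborhood radii are at most 1. In an $\alpha$-fair set of centers, no cell meets two villages. Since $k<2q$, some village meets only one cell, and that center has load at least $2q-1$.
\end{proof}

\section{Conclusion}

Neighborhood fairness implies load balance only in the ideal case $\alpha\leq1$, but the two goals are compatible. In spaces of bounded kissing number, the centers left over by the greedy 2-fair algorithm always suffice to prevent overcrowding. In Euclidean space, the resulting worst-case load is within an absolute constant of what could be guaranteed by ignoring fairness altogether.

Several questions remain. Our two-sided guarantee needs $\alpha>2$, and we do not know whether it holds at $\alpha=2$ or with maximum load $O(\tau_m)\cdot q$. Its running time is polynomial in $n$ and the ratio $\Lambda$, and it would be good to remove the dependence on $\Lambda$. Finally, our constants are much larger than the imbalance reported on real data in~\cite{JKL}. In the plane, the smallest $C$ for which 2-fairness is always compatible with maximum load $Cq$ lies between 2, by the village example above, and 36, by Theorem~\ref{thm:main}.

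\end{document}
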